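# Exploitation and Apprenticeship Learning from Successful Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study apprenticeship learning in an unknown stochastic system when only the teacher's successes are recorded. Such data misrepresent the dynamics, and they do not reveal the teacher's success rate $p$. We show that this bias can do the work of exploration. Our learner forms a Bayesian posterior as if its data were unbiased, runs the policy that is best in the averaged model, adds the trajectory to its data, and repeats. For every finite model class $\mathcal M$ containing the true system, and every teacher, $n$ demonstrations ensure that all but boundedly many of its policies succeed with probability at least about $p|\mathcal M|^{-1/n}$. The bound does not depend on the horizon, the numbers of states and actions, or the complexity of the teacher. It extends to linearly parameterized systems and to all finite POMDPs. For this learner, discarding the teacher's failures lowers the number of attempts needed for accuracy $\alpha$ from order $1/\alpha^2$ to order $1/\alpha$. We also show that $|\mathcal M|^{-1/(n+1)}$ is, within a factor of two, the best worst-case fraction of $p$ attainable with no trials at all. The proofs use a martingale over likelihood ratios weighted by the teacher's utility.

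## 1. Introduction

A reinforcement learner that does not know its system's dynamics is usually made to explore (e.g., Kearns & Singh, 2002). On a physical system this can be dangerous. Abbeel and Ng (2005) showed that a teacher can take the place of exploration: fit a model to the teacher's demonstrations, run the policy that is best for the model, add the new data, and repeat. They proved that this loop matches the teacher in finite MDPs and in linearly parameterized systems.

Their analysis rests on the model being *accurate* for the teacher's policy. Accuracy has two costs. First, estimating a utility to within $\alpha$ takes order $1/\alpha^2$ demonstrations. Second, the demonstrations must be an unbiased sample, and often they are not. When a pilot botches a maneuver, the recording is deleted and the pilot tries again. The surviving flights then contain more favorable gusts than nature provides, and collecting more of them does not remove the bias.

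In this paper we show that accuracy is unnecessary and that the bias is useful. We analyze the following algorithm:

1. Collect $n$ successful demonstrations. If failed ones are available, discard them.
2. Compute the posterior over models, making no correction for how the data were selected. Find the best policy for the posterior-averaged model.
3. Run this policy once, add the trajectory to the data whatever its outcome, and return to step 2.

The algorithm has no exploration bonus and no parameter other than its prior. It is not told the teacher's success rate $p$, and it never needs the teacher again. Nevertheless, all but boundedly many of its policies attain about a fraction $|\mathcal M|^{-1/n}$ of $p$. With $2^{100}$ candidate models, this fraction is about one half after 100 demonstrations and 93% after 1000, however small $p$ is.

The reason is that a model which explains many successes of the teacher must predict that the teacher often succeeds. This is a form of optimism, but all the models are optimistic about *the same policy*. Their average is therefore optimistic too, while the false promises of individual models are diluted by the averaging.

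Previous work has extended the loop of Abbeel and Ng in several directions. Ross and Bagnell (2012) allow any no-regret model learner, and draw half of their data from an exploration distribution throughout. Song et al. (2023) give a model-free version under completeness and low-rank conditions. Uehara and Sun (2022) use pessimism to handle any finite model class without trials. These guarantees assume unbiased transitions and scale as $1/\alpha^2$. Walsh et al. (2010) treat classes that are learnable with a mistake bound, using a teacher who remains available.

Rates of order $1/\alpha$ are known in other settings. Behavior cloning attains them in tabular MDPs (Rajaraman et al., 2020) and for deterministic teachers from a small known class (Foster, Block & Misra, 2024). Joshi et al. (2025) attain them for optimal teachers in contextual bandits with an unobserved reward from a finite class. Chakraborty and Ma (2026) show that, in that setting, suboptimal teachers force $1/\alpha^2$ on a learner who gives one response. Our teacher may be randomized, suboptimal and impossible to clone. Our learner, unlike theirs, knows which trajectories count as successes.

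Conditioning on success also has a long history. Exactly imitating a policy's successes cannot lower its success rate (Dayan & Hinton, 1997; Russo, 2026), although to use this fact one must fit the conditioned policy. The same conditioning makes the dynamics look too favorable, which is usually treated as a defect (Levine, 2018; Paster, McIlraith & Ba, 2022). Models are deliberately biased toward high reward by Kumar and Becker (1982), Zhang (2022) and Eysenbach et al. (2022). The bias in our algorithm is related to theirs, but it favors the utility of an unknown teacher and is supplied by the data.

Sections 5 and 6 give the main theorem, and Section 7 applies it to parametric systems. Section 8 gives two variants, one with bounded total regret and one with no trials. Section 9 gives lower bounds. They show that the number of demonstrations is optimal up to a logarithm of the number of trials, even among learners that explore. They also show that both of our changes to the original loop, discarding failures and averaging models, are needed. Our results concern sample complexity: we assume access to a planner, and a prior that gives enough weight to the true system or to models near it.

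## 2. Preliminaries

A trial produces a trajectory $\tau=(o_0,a_0,\dots,a_{H-1},o_H)$ of observations and actions. A *policy* $\pi$ chooses each action, possibly at random, from the preceding history. A *model* $M$ gives the conditional density of each observation given the preceding history, relative to a fixed reference measure. No Markov property is assumed. All functions below are taken to be jointly measurable.

Write $M(\tau)$ for the product of the model's conditional densities along $\tau$, and $P_M^\pi$ for the law of $\tau$. Then $P_M^\pi$ has density $M(\tau)$ with respect to a measure that depends only on $\pi$. In particular, likelihood ratios between models can be computed without knowing the policy.

A known set $G$ of trajectories defines *success*, and the utility of $\pi$ is $U_M(\pi)=P_M^\pi(G)$. This covers any known return $R(\tau)\in[0,1]$. We append to the last observation a coin with bias $R(\tau)$, and call heads a success. Then $U_M(\pi)$ is the expected return, and discarding failures means keeping each demonstration with probability $R(\tau)$.

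For a distribution $w$ over models, the *averaged model* draws $M\sim w$ at the start of a trial and follows it throughout. Its density is $\int M(\tau)\,w(dM)$ and its utility is $U_w(\pi)=\int U_M(\pi)\,w(dM)$.

The true system is $M^*$, with laws $P_*^\pi$ and utility $U_*$. Define
$$\rho_M(\tau)=\frac{M(\tau)}{M^*(\tau)},\qquad \rho_w(\tau)=\int\rho_M(\tau)\,w(dM).$$
The following standard facts take the place of a simulation lemma.

**Lemma 1.** *Let a policy $\pi$ and a model or averaged model $M$ be given. For $\tau\sim P_*^\pi$:*

(i) *$\mathrm E[\rho_M(\tau)\mathbf 1\{\tau\in E\}]\le P_M^\pi(E)$ for every event $E$;*

(ii) *$\mathrm E\sqrt{\rho_M(\tau)}\le\exp\big(-\tfrac12(\sqrt{U_M(\pi)}-\sqrt{U_*(\pi)})^2\big)$.*

*Proof.* The left side of (i) equals $P_M^\pi(E\cap\{M^*(\tau)>0\})$. For (ii), let $u=U_*(\pi)$ and $v=U_M(\pi)$. Apply Cauchy–Schwarz and (i) on $G$ and on its complement:
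$$\mathrm E\sqrt{\rho_M}\le\sqrt{uv}+\sqrt{(1-u)(1-v)}\le\sqrt{uv}+1-\tfrac{u+v}2=1-\tfrac12(\sqrt v-\sqrt u)^2 .$$
Now use $1-x\le e^{-x}$. □

**Lemma 2** (Ville, 1939)**.** *Let any $\delta>0$ be given. If $(X_t)_{t\ge0}$ is a nonnegative supermartingale with $\mathrm EX_0\le1$, then $\sup_tX_t\le1/\delta$ with probability at least $1-\delta$.*

## 3. Problem description

The learner receives $n\ge1$ independent demonstrations $\sigma_1,\dots,\sigma_n$ from a distribution $Q$. We make two assumptions.

**The demonstrations are successes of some policy.** There are a policy $\pi_T$ and a number $p>0$ such that
$$p\,Q(E)\le P_*^{\pi_T}(E\cap G)\quad\text{for every event }E.\tag{1}$$
Neither $\pi_T$ nor $p$ is known. In the basic case, $Q$ is the teacher's trajectory law conditioned on success, and $p=U_*(\pi_T)$. Eqn. (1) also allows the teacher to select among its successes by an arbitrary unknown rule. Then $p$ is the probability that an attempt succeeds and is shown. In all cases $p\le U_*(\pi_T)$, and Lemma 1(i) gives
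$$\mathrm E_{\sigma\sim Q}\,\rho_M(\sigma)\le U_M(\pi_T)/p\tag{2}$$
for every model or averaged model $M$.

**The dynamics can be predicted.** The learner has a prior $w$ over a class $\mathcal M$. We say that $w$ has *regret $C$ on $m$ trajectories* if, for every $k\le m$ and all $\tau_1,\dots,\tau_k$,
$$\int\prod_{j=1}^kM(\tau_j)\,w(dM)\ \ge\ e^{-C}\prod_{j=1}^kM^*(\tau_j).\tag{3}$$
This is the usual log-loss regret of Bayesian prediction. If $\mathcal M$ is finite and contains $M^*$, the uniform prior has $C=\log|\mathcal M|$ with $m=\infty$. For a countable class we may take $C=\log(1/w(M^*))$. Continuous classes are treated in Section 7.

## 4. Algorithm

1. Set $w_0(dM)\propto w(dM)\prod_{i=1}^nM(\sigma_i)$, and $t=1$.
2. Find a policy $\pi_t$ maximizing $U_{w_{t-1}}(\pi)$.
3. Run $\pi_t$ once on the real system, obtaining $\tau_t$.
4. Set $w_t(dM)\propto w_{t-1}(dM)\,M(\tau_t)$. Increase $t$ and return to step 2.

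We write
$$v_t=U_{w_{t-1}}(\pi_t),\qquad u_t=U_*(\pi_t)$$
for the predicted and true utilities of $\pi_t$.

The only property of the planner that we use is $v_t\ge U_{w_{t-1}}(\pi_T)$. If it guarantees only $v_t\ge c\,U_{w_{t-1}}(\pi_T)$, Theorem 3 holds with $cp$ in place of $p$. A distribution of $o_0$ shared by all the models need not be known, since it cancels from the posterior and step 2 can be solved separately for each $o_0$.

## 5. Main theorem

**Theorem 3.** *Let any $\delta\in(0,1)$, $\eta>0$ and $N\le\infty$ be given. Assume Eqn. (1), and let the prior have regret $C$ on $n+N$ trajectories. Put*
$$L=C+\log\frac2\delta,\qquad\theta=p\,e^{-L/n-\eta}.$$
*Then with probability at least $1-\delta$,*
$$v_t\ge p\,e^{-L/n}\quad\text{for all }t\le N,\tag{4}$$
$$\#\{t\le N:u_t<\theta\}\ \le\ \frac1\theta\left(\frac{16\,n}{\eta}+\frac{25\log(2/\delta)}{\eta^2}\right).\tag{5}$$

For a finite class, $\theta=p\,e^{-\eta}\big(\delta/(2|\mathcal M|)\big)^{1/n}$, and Eqn. (5) counts the poor policies in an infinite run.

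In the setting of Abbeel and Ng, all of the teacher's attempts are recorded and the goal is additive accuracy. We can then create the selection bias ourselves.

**Corollary 4.** *Let any $\alpha,\delta\in(0,1)$ be given. Suppose the prior has regret $C$ on $N_T+N$ trajectories, where $N_T=\lceil8L/\alpha\rceil$ and $L=C+\log(2/\delta)$. Let the teacher make $N_T$ independent attempts, and run the algorithm on the successful ones. With probability at least $1-2\delta$, all but $O(L/\alpha^2)$ of the first $N$ policies satisfy*
$$U_*(\pi_t)\ge U_*(\pi_T)-\alpha .$$

For small $\alpha$, this is too few attempts even to estimate $U_*(\pi_T)$ to within $\alpha$. That is why the algorithm has no exit test against the teacher's average return. If a single policy is wanted, one can choose a random iterate of a run much longer than $L/\alpha^2$. The corollary is proved in Appendix A.

The proof of Theorem 3 follows the ratio $Z_t$ between the likelihood of all data under the prior mixture and under the true system. It rests on two facts:

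1. In every iteration, the averaged model credits the teacher with utility at least about $pZ_t^{1/n}$. This holds no matter what data the learner has collected.
2. When the model mispredicts the utility of the policy being run, $Z_t$ tends to fall. By Eqn. (3), it cannot fall below $e^{-C}$.

Fact 1 and the floor on $Z_t$ give Eqn. (4), since the planner could have chosen the teacher's policy. A poor policy must therefore have been mispredicted, and Fact 2 limits how often that happens.

The remaining difficulty is that the biased demonstrations can make $Z_0$ exponentially large in $n$, so $Z_t$ may have far to fall. But by Fact 1, the model is very optimistic while $Z_t$ is large, and each poor policy then causes a correspondingly large drop. Using this at every scale gives Eqn. (5).

## 6. General model classes

Let $\mathcal F_t$ contain the demonstrations, the first $t$ trials, and the choice of $\pi_{t+1}$. For $0\le t\le N$, define
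$$\Lambda_t(M)=\prod_{i=1}^n\rho_M(\sigma_i)\prod_{s=1}^t\rho_M(\tau_s),\qquad Z_t=\int\Lambda_t(M)\,w(dM),\qquad Y_t=C+\log Z_t .$$
Every observed trajectory has $M^*(\tau)>0$ almost surely, so these are well defined. Eqn. (2) and Lemma 1(i) give $\mathrm EZ_t\le p^{-n}$. Together with Eqn. (3), this shows that $0\le Y_t<\infty$ almost surely. By Bayes' rule,
$$w_t(dM)=\frac{\Lambda_t(M)}{Z_t}\,w(dM),\qquad\frac{Z_t}{Z_{t-1}}=\rho_{w_{t-1}}(\tau_t).\tag{6}$$

### 6.1. Optimism of the model for the teacher's policy

Abbeel and Ng (2005, Lemma 21) use a likelihood-ratio martingale to show that later data are unlikely to rescue a model that the demonstrations have refuted. We build on that idea by weighting each model's ratio by an inverse power of the utility it assigns to the teacher. The weights depend on the unknown $\pi_T$ and appear only in the analysis.

**Lemma 5.** *With probability at least $1-\delta/2$, for all $0\le t\le N$,*
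$$U_{w_t}(\pi_T)\ \ge\ p\,\exp\big((Y_t-L)/n\big).\tag{7}$$

*Proof.* The demonstrations are independent, so Eqn. (2) gives
$$\mathrm E\,\Lambda_0(M)\le\big(U_M(\pi_T)/p\big)^n\quad\text{for every }M.\tag{8}$$
Let $\mathcal M_+=\{M:U_M(\pi_T)>0\}$. By Eqn. (8) and Tonelli's theorem, the integral of $\Lambda_0$ outside $\mathcal M_+$ is almost surely zero. Hence every $w_t$ is concentrated on $\mathcal M_+$. Define
$$W_t=\int_{\mathcal M_+}\Lambda_t(M)\left(\frac p{U_M(\pi_T)}\right)^n w(dM).$$
Eqn. (8) gives $\mathrm EW_0\le1$. Whichever policy is run in iteration $t$, Lemma 1(i) gives $\mathrm E[\rho_M(\tau_t)\mid\mathcal F_{t-1}]\le1$ for every $M$. So $(W_t)$ is a nonnegative supermartingale. By Lemma 2, with probability at least $1-\delta/2$ it never exceeds $2/\delta$.

On that event, Eqn. (6) and the convexity of $x\mapsto x^{-n}$ give
$$\frac2\delta\ \ge\ W_t=Z_t\int\left(\frac p{U_M(\pi_T)}\right)^nw_t(dM)\ \ge\ Z_t\left(\frac p{U_{w_t}(\pi_T)}\right)^n .$$
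Since $\delta Z_t/2=e^{Y_t-L}$, this is Eqn. (7). □

### 6.2. Bound on the total prediction error

Let $g_t=(\sqrt{v_t}-\sqrt{u_t})^2$. The next lemma is the square-root likelihood argument from the theory of Bayesian consistency (e.g., Walker, 2004), started at a stopping time.

**Lemma 6.** *Let any $\delta'\in(0,1)$ and any stopping time $S$ be given. With probability at least $1-\delta'$, for every finite $t$ with $S\le t\le N$,*
$$\sum_{s=S+1}^tg_s\ \le\ Y_S+2\log\frac1{\delta'} .$$

*Proof.* Let
$$X_t=\prod_{s:\,S<s\le t}e^{g_s/2}\sqrt{Z_s/Z_{s-1}},$$
with an empty product equal to 1. Both $g_s$ and the event $\{S<s\}$ are $\mathcal F_{s-1}$-measurable. By Eqn. (6) and Lemma 1(ii), $(X_t)$ is a nonnegative supermartingale with $X_0=1$. By Lemma 2, with probability at least $1-\delta'$ we have $X_t\le1/\delta'$ for all $t$. Taking logarithms gives
$$\sum_{s=S+1}^tg_s\le Y_S-Y_t+2\log(1/\delta'),$$
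and $Y_t\ge0$. □

### 6.3. Proof of Theorem 3

Let $\ell=\log(2/\delta)$, so that $\ell\ge\log2$. For $k=0,1,2,\dots$, define
$$y_k=(2^k-1)\,n\eta,\qquad S_k=\min\{t:0\le t\le N,\ Y_t<y_k\},$$
with $S_k=\infty$ if there is no such $t$. These are stopping times with $S_0\ge S_1\ge\cdots$. We have $S_0=\infty$ because $Y_t\ge0$, and $S_k=0$ for all large $k$ because $Y_0<\infty$. Each iteration $t\le N$ therefore belongs to exactly one *phase* $k$, defined by
$$S_{k+1}\le t-1<S_k .$$

Apply Lemma 5. For each $k\ge0$, also apply Lemma 6 with $S=S_{k+1}$ and $\delta'=\delta/2^{k+2}$. The failure probabilities sum to $\delta$. From now on, assume that none of these statements fails.

The planner gives $v_t\ge U_{w_{t-1}}(\pi_T)$. So Eqn. (7) and $Y_{t-1}\ge0$ prove Eqn. (4).

Now let $t$ belong to phase $k$. Since $t-1<S_k$, we have $Y_{t-1}\ge y_k$, and Eqn. (7) gives
$$v_t\ \ge\ p\,e^{-L/n}e^{(2^k-1)\eta}=\theta\,e^{2^k\eta}.$$
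If also $u_t<\theta$, then
$$g_t\ \ge\ \theta\big(e^{2^{k-1}\eta}-1\big)^2\ \ge\ \theta\,4^{k-1}\eta^2.\tag{9}$$

On the other hand, a nonempty phase $k$ begins after time $S_{k+1}$, and $Y_{S_{k+1}}<2^{k+1}n\eta$. Also $\log(2^{k+2}/\delta)=\ell+(k+1)\log2\le(k+2)\ell$. So Lemma 6 gives
$$\sum_{t\text{ in phase }k}g_t\ \le\ 2^{k+1}n\eta+(2k+4)\,\ell.\tag{10}$$

Divide the bound in Eqn. (10) by the bound in Eqn. (9), and sum over phases:
$$\#\{t\le N:u_t<\theta\}\le\frac4{\theta\eta^2}\sum_{k\ge0}\frac{2^{k+1}n\eta+(2k+4)\ell}{4^k}=\frac4{\theta\eta^2}\left(4n\eta+\frac{56}9\,\ell\right).$$
Since $224/9<25$, this proves Eqn. (5). □

## 7. Discrete and linearly parameterized systems

To apply Theorem 3, one only has to bound $C$. We do so for the two families studied by Abbeel and Ng, and allow hidden states in the first. The proofs are in Appendix B.

### 7.1. Discrete state space systems

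**Proposition 7.** *Let $\mathcal M$ be the class of all MDPs, or all POMDPs, on given finite sets of states, actions and observations, and let $M^*\in\mathcal M$. Let $d$ be the number of free parameters. Give each unknown probability vector an independent uniform prior. This prior has regret*
$$C=1+d\log\big(1+2(H+1)m\big)$$
*on $m$ trajectories.*

Thus $\tilde O(d/\alpha)$ attempts by any teacher suffice in every finite POMDP, where $\tilde O$ hides logarithmic factors, including in $N$ and $1/\delta$. No observability condition is needed. Without a teacher, learning POMDPs can take exponentially many trials (Krishnamurthy, Agarwal & Langford, 2016).

### 7.2. Linearly parameterized dynamical systems

Let states $x_h\in\mathbb R^{n_S}$ and inputs $a_h\in\mathbb R^{n_{\mathcal A}}$ obey
$$x_{h+1}=A\phi(x_h)+Ba_h+\xi_h,\qquad\xi_h\sim\mathcal N(0,\sigma^2I)\text{ independently}.$$
Here $\phi:\mathbb R^{n_S}\to\mathbb R^{n_S}$ and $\sigma^2$ are known, $\|\phi(x)\|_2\le1$ and $\|a_h\|_2\le1$. All models share the initial state distribution.

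**Proposition 8.** *Give the entries of $A$ and $B$ independent $\mathcal N(0,\nu^2)$ priors, and let $d=n_S+n_{\mathcal A}$. If the true matrices are $A,B$, this prior has regret*
$$C=\frac{\|A\|_F^2+\|B\|_F^2}{2\nu^2}+\frac{n_Sd}2\log\left(1+\frac{2mH\nu^2}{d\sigma^2}\right)$$
*on $m$ trajectories.*

So the number of attempts is linear in the number of parameters and in $1/\alpha$, up to logarithms and the norm term.

In both fully observed families, step 2 can be made an ordinary MDP planning problem. Give each of the $H$ time steps its own independent parameters, which multiplies the bound on $C$ by at most $H$. The posterior then factors over time steps, so the averaged model is a time-varying MDP. In the discrete case its transitions are the add-one frequency estimates, and for additive rewards step 2 is dynamic programming. In the linear case its transitions are Gaussian, with the ridge regression prediction as mean and the posterior predictive variance as variance.

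## 8. Reducing the number of trials

### 8.1. Demonstrations on request

Theorem 3 bounds the number of poor policies. When crashes are the main concern, one may instead want to bound the total shortfall. Suppose we are given a target $\theta\in(0,p)$ and can request fresh demonstrations.

Start with an empty training set. In each round, compute the posterior from the training set, and find the best policy for the averaged model.

- If its predicted utility is below $\theta$, do not run it. Add one demonstration to the training set.
- Otherwise run it, and add the trajectory to the training set *only if it fails*.

This learner trains on the teacher's successes and on its own failures.

**Theorem 9.** *Let any $\delta\in(0,1)$ be given. Assume Eqn. (1), and let the prior have regret $C$ on $m\le\infty$ trajectories. With probability at least $1-\delta$, the following holds after each of the first $m$ rounds. If $n$ demonstrations have been requested and policies $\pi_1,\dots,\pi_t$ have been run, then*
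$$n\log\frac p\theta+\sum_{s=1}^t\big(\theta-U_*(\pi_s)\big)\ \le\ C+\log\frac1\delta.\tag{11}$$
*This remains true if an adversary changes $G$, $\pi_T$ and $Q$ before each round, provided $G$ is announced and Eqn. (1) holds.*

*Proof.* Let $Z=\int\prod_\tau\rho_M(\tau)\,w(dM)$, where the product is over the training set. Consider a round with posterior $w'$ and predicted utility $v$. Adding a trajectory $\tau$ multiplies $Z$ by $\rho_{w'}(\tau)$.

If $v<\theta$, Eqn. (2) bounds the conditional expectation of the multiplier by
$$U_{w'}(\pi_T)/p\le v/p\le\theta/p .$$
If $v\ge\theta$, let $u$ be the true utility of the policy that is run. The multiplier is 1 on success, so Lemma 1(i) bounds its conditional expectation by
$$u+(1-v)\le e^{u-\theta}.$$
Hence $Z\,(p/\theta)^n\exp\big(\sum_s(\theta-U_*(\pi_s))\big)$ is a nonnegative supermartingale starting at 1. Apply Lemma 2, and use $Z\ge e^{-C}$. □

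For a finite class, the total shortfall below the target thus never exceeds $\log(|\mathcal M|/\delta)$, however long the learner runs.

### 8.2. No trials

If we give up pure exploitation, we can do without trials. In this subsection the class and the sets of observations and actions are finite, and $M^*\in\mathcal M$. Remove the models under which no policy can succeed, and let $w_1$ be uniform on the rest. For $i=1,\dots,n+1$, choose
$$\pi_i\in\arg\max_\pi\sum_Mw_i(M)\log U_M(\pi),$$
and for $i\le n$ set
$$w_{i+1}(M)\ \propto\ w_i(M)\,\frac{M(\sigma_i)}{U_M(\pi_i)} .$$
Models of weight zero are dropped. Return the policy $\hat\pi$ that picks one of $\pi_1,\dots,\pi_{n+1}$ uniformly at the start of each trial.

The maximizers exist because the set of utility vectors $(U_M(\pi))_M$ is compact and convex. It contains a strictly positive vector, so $U_M(\pi_i)>0$ whenever $w_i(M)>0$.

**Theorem 10.** *Under Eqn. (1),*
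$$\mathrm E\left[\left(\frac p{U_*(\hat\pi)}\right)^{n+1}\right]\le|\mathcal M|.\tag{12}$$
*Consequently $\mathrm E\,U_*(\hat\pi)\ge p\,|\mathcal M|^{-1/(n+1)}$. Also, with probability at least $1-\delta$, $U_*(\hat\pi)\ge p\,(\delta/|\mathcal M|)^{1/(n+1)}$.*

*Proof.* Mix $\pi_i$ with a small amount of $\pi_T$ and differentiate the objective. Optimality of $\pi_i$ gives
$$\sum_Mw_i(M)\,\frac{U_M(\pi_T)}{U_M(\pi_i)}\le1.\tag{13}$$
This is the optimality condition familiar from log-optimal portfolios (Bell & Cover, 1980).

The weight of $M^*$ stays positive almost surely, and the update gives
$$\frac{w_i(M^*)}{w_{i+1}(M^*)}=U_*(\pi_i)\sum_Mw_i(M)\,\frac{\rho_M(\sigma_i)}{U_M(\pi_i)} .$$
The policy $\pi_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. By Eqns. (2) and (13), the conditional expectation of the right side is at most $U_*(\pi_i)/p$. Iterating,
$$\mathrm E\left[\frac1{w_{n+1}(M^*)}\prod_{i=1}^n\frac p{U_*(\pi_i)}\right]\le\frac1{w_1(M^*)}\le|\mathcal M| .$$

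Next, keep only the term $M=M^*$ in Eqn. (13) for $i=n+1$. Since $p\le U_*(\pi_T)$, this gives $p/U_*(\pi_{n+1})\le1/w_{n+1}(M^*)$. Therefore
$$\mathrm E\prod_{i=1}^{n+1}\frac p{U_*(\pi_i)}\le|\mathcal M| .$$
The utility $U_*(\hat\pi)$ is the arithmetic mean of the $U_*(\pi_i)$, so it is at least their geometric mean. This proves Eqn. (12). The two consequences follow from Jensen's and Markov's inequalities. □

## 9. Lower bounds

The results of this section already hold with $H=1$. They are proved in Appendix C. The first applies to every learner, including those that explore.

**Theorem 11.** *Let a prime $q$, an integer $k\ge1$ and numbers $\mu,p\in(0,1]$ be given. There is a class of $q^k$ models, each with a teacher of utility $p$, with the following property. Suppose a learner receives $n$ demonstrations conditioned on success, runs $m$ trials of its choice, and returns $\hat\pi$. Then for some model in the class,*
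$$\mathrm E\,U_*(\hat\pi)\le p\left[1-\mu\beta\left(1-\frac{m+2}q\right)\right],\qquad\beta=\mathrm P\big(\mathrm{Binomial}(n,\mu)<k\big).$$

Taking $\mu=1$, $k=n+1$ and $m=0$ gives
$$\mathrm E\,U_*(\hat\pi)\le2p\,|\mathcal M|^{-1/(n+1)} .$$
So for every $n$ there are arbitrarily large classes on which Theorem 10 is tight within a factor of two. In particular, its exponent cannot be improved.

For learners with trials, take a prime $q\in[2m+4,\,4m+8]$, any $k\le2n$, and $\mu=k/(2n)$. Markov's inequality gives $\beta\ge1/2$, so
$$\mathrm E\,U_*(\hat\pi)\le p\left(1-\frac{\log|\mathcal M|}{8n\log(4m+8)}\right).$$
Theorem 3, with $\eta=L/n$ and fixed $\delta$, loses a fraction $O(\log|\mathcal M|/n)$ of $p$. In the worst case over classes, then, $m$ trials of unrestricted exploration save at most a factor $O(\log m)$ in demonstrations. A similar logarithm governs the exchange of membership queries for equivalence queries (Bshouty et al., 1996).

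The next two results show that neither of our changes to the loop can be dropped.

**Proposition 12** (Keeping the failures)**.** *Let any $K\ge4$ and $\alpha\in(0,1/8]$ be given. There are a class of $K$ models, a true model in it, and a teacher with the following property. Run the algorithm of Section 4, with the uniform prior, on all $N_T$ of the teacher's attempts. If*
$$N_T\le\frac{\log((K-1)/2)}{86\,\alpha^2},$$
*then with probability at least $1/2$, every policy it ever runs has utility $U_*(\pi_T)-2\alpha$.*

**Proposition 13** (Planning in a single model)**.** *For every $K\ge2$ there are a class of $K$ models and a teacher of utility $1/2$ with the following property. Suppose a learner always runs a policy that is optimal for some model in the class. Then for some true model it makes, in expectation, at least $(K-1)/2$ trials of utility zero. This holds for any number of demonstrations.*

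Proposition 13 covers maximum likelihood, posterior sampling and optimistic model selection. On the same class, with fixed $\delta$ and $n=\lceil L\rceil$, Theorem 3 allows our algorithm only $O(\log K)$ such trials.

## A. Proofs for Section 5

*Proof of Corollary 4.* Let $p=U_*(\pi_T)$. There is nothing to prove unless $p>\alpha$. The number $n$ of successes is binomial, and the Chernoff bound gives
$$\mathrm P(n<pN_T/2)\le e^{-pN_T/8}\le e^{-L}\le\delta/2 .$$
Condition on a value $n\ge pN_T/2$. The successful trajectories are then independent and satisfy Eqn. (1), and $L/n\le\alpha/(4p)$.

Apply Theorem 3 with $\eta=\alpha/(2p)$. Then $\theta\ge p-3\alpha/4$, which exceeds both $p-\alpha$ and $p/4$. Since $n\le N_T$, Eqn. (5) bounds the number of policies with utility below $p-\alpha$ by
$$\frac4p\left(\frac{32pN_T}\alpha+\frac{100p^2L}{\alpha^2}\right)\le\frac{128N_T}\alpha+\frac{400L}{\alpha^2}=O(L/\alpha^2).\qquad□$$

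## B. Proofs for Section 7

*Proof of Proposition 7.* Let $J=2(H+1)m$ and $\gamma=1/(J+1)$. Consider a true probability vector $r^*$ with $k$ entries. The probability vectors $r$ with $r\ge(1-\gamma)r^*$ coordinatewise form a translate of the simplex scaled by $\gamma$. They therefore have prior mass $\gamma^{k-1}$. The set of models in which every vector satisfies this condition has prior mass $\gamma^d$.

Up to known nonnegative factors, $M(\tau)$ is a sum over state sequences of products of at most $2(H+1)$ parameters. So for each model in this set, the likelihood of any $m$ or fewer trajectories is at least $(1-\gamma)^J\ge1/e$ times the true likelihood. Eqn. (3) follows with $e^{-C}=\gamma^d/e$. □

*Proof of Proposition 8.* We use the following result of Kakade and Ng (2005, Theorem 2.2), in the form stated by Abbeel and Ng (2005, Theorem 26). Consider Bayesian linear regression in $\mathbb R^d$ with prior $\mathcal N(0,\nu^2I)$ and noise variance $\sigma^2$. On any sequence of $J$ examples whose inputs satisfy $\|z\|_2^2\le2$, its total log loss exceeds that of any fixed parameter $b$ by at most
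$$\frac{\|b\|_2^2}{2\nu^2}+\frac d2\log\left(1+\frac{2J\nu^2}{d\sigma^2}\right).$$
The total Bayesian log loss is the negative logarithm of the marginal likelihood. After cancelling factors common to all models, both sides of Eqn. (3) factor over the $n_S$ rows of $[A\ B]$. Each row is such a regression, with $z=(\phi(x_h),a_h)$ and $J\le mH$. Summing over rows proves the proposition. □

## C. Proofs for Section 9

*Proof of Theorem 11.* Index the models by $s\in\mathbb F_q^k$. With probability $\mu$, the first observation is a uniform vector $x\in\mathbb F_q^k$. Otherwise it is a blank. An action $a\in\mathbb F_q$ is *correct* if the observation is blank or $a=\langle s,x\rangle$. A correct action succeeds with probability $p$, and an incorrect one fails. The teacher plays $\langle s,x\rangle$, and plays 0 on a blank.

Draw $s$ uniformly. The first observations of the demonstrations are independent of $s$, and with probability $\beta$ fewer than $k$ of them are non-blank. On this event, fix a nonzero vector $b$ orthogonal to all the non-blank ones, and reveal to the learner the line $s+\mathbb F_qb$. Write $s=s_0+\lambda b$, where $s_0$ depends only on the line. Given the line and the demonstrations, $\lambda$ is uniform on $\mathbb F_q$.

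Regard a run of $\hat\pi$ as trial $m+1$, and condition on its first observation being non-blank. After each trial, also tell the learner whether its action was correct. A trial with a blank, or with $\langle b,x\rangle=0$, gives no information about $\lambda$. In any other trial the action is correct for exactly one value of $\lambda$, so the trial is a guess of $\lambda$.

The probability that any of $m+1$ adaptive guesses is right is at most $(m+1)/q$. The last trial has $\langle b,x\rangle=0$ with probability $1/q$. So, under our conditioning, the last action is incorrect with probability at least $1-(m+2)/q$. Unconditionally, it is incorrect with probability at least $\mu\beta\,(1-(m+2)/q)$. This proves the bound on average over $s$, and hence for some $s$. □

*Proof of Proposition 12.* There are three actions. The *safe* action succeeds with probability $1/2$ in every model. The *risky* action succeeds with probability $1/2+2\alpha$ in $M^*$, and with probability $1/2-2\alpha$ in the other $K-1$ models. After these two actions, only success or failure is observed. The third action always fails, and emits a different observation in each model so that the models are distinct. The teacher takes the risky action.

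Let $\Gamma$ be the likelihood ratio of $M^*$ to any other model on the $N_T$ attempts. Then
$$\mathrm E\,\Gamma=\left(1+\frac{16\alpha^2}{1/4-4\alpha^2}\right)^{N_T}\le e^{86\alpha^2N_T}\le\frac{K-1}2 .$$
By Markov's inequality, $\Gamma<K-1$ with probability at least $1/2$. In that case $M^*$ has posterior mass below $1/2$, so the planner chooses the safe action. That action leaves the posterior unchanged, and so it is chosen forever. □

*Proof of Proposition 13.* The actions are $0,1,\dots,K$, and only success or failure is observed. In model $j\in\{1,\dots,K\}$, action 0 succeeds with probability $1/2$, action $j$ always succeeds, and every other action fails. The teacher takes action 0, so the demonstrations have the same law in every model.

The unique optimal policy of model $j$ takes action $j$. Each of the learner's trials is therefore a guess of the true index, and a wrong guess has utility zero. If the index is uniform, the expected number of wrong guesses before the first right one is at least $(K-1)/2$. □
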